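# AdaPT$_q$: Interactive multiple testing without a fixed masking function

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaPT procedure and its generalization AdaPT$_g$ hide each $p$-value behind a masking function with a constant stretch $\zeta$, so that all masked null hypotheses have the same odds $1/\zeta$ of being candidate rejections. We ask what becomes of the stopping rule when these odds vary across hypotheses and over time. We let the analyst ask arbitrary, adaptively chosen questions about individual $p$-values. With $A$ mirror points and $R$ candidate rejections, we show that the false discovery rate (FDR) is controlled at level $\alpha$ in finite samples if the usual estimate $(1+A)/\zeta$ is replaced by the sum of the $A+1$ largest odds. We then show that this rule cannot be improved. No valid extension of the AdaPT$_g$ rule can stop in a state where ours does not, provided the stretches in that state are at most $2/\alpha$ or lie within a factor $R$ of each other. Both bounds are sharp. In particular, weighting each mirror point by its own odds gives an invalid stopping rule, although that estimate may safely be consulted once. As applications, we obtain a curved masking function that adapts to the number of discoveries, and an interactive version of Storey's procedure with data-driven, hypothesis-specific thresholds.

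## 1 Introduction

### 1.1 Interactive Multiple Testing

Suppose that we test null hypotheses $H_1,\dots,H_n$ using $p$-values $p_1,\dots,p_n$ and fixed covariates $x_1,\dots,x_n$. Let $\mathcal H_0$ index the true nulls. A procedure making $R$ rejections, $V$ of them in $\mathcal H_0$, has *false discovery proportion* $\mathrm{FDP}=V/\max\{R,1\}$. We want its expectation, the FDR, to be at most $\alpha\in(0,1)$ (Benjamini and Hochberg, 1995).

Interactive procedures let an analyst learn from the data where the signals are. They prevent overfitting by withholding part of each $p$-value and using the withheld part to estimate $V$. What to withhold is normally decided before any data are seen. We remove this requirement and identify the best stopping rule for the resulting procedure.

### 1.2 The AdaPT$_g$ Procedure

Chao and Fithian (2021), generalizing Lei and Fithian (2018), fix $0<\alpha_m\le\lambda<\nu\le1$. Their masking function $g$ folds a "blue" mirror region $[\lambda,\nu]$ linearly onto a "red" region $[0,\alpha_m]$, with *stretch* $\zeta=(\nu-\lambda)/\alpha_m$. The analyst sees the values $m_i=g(p_i)$, along with the numbers $R_t$ of red and $A_t$ of blue hypotheses still masked. She unmasks hypotheses in any order until
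$$
\frac{1+A_t}{\zeta}\le\alpha R_t, \tag{1}
$$
and then rejects the masked red ones. The FDR is controlled under the following condition, which we also adopt.

**Assumption 1.** Each null $p$-value has a non-decreasing density. The null $p$-values are independent of one another and jointly independent of the non-null ones.

### 1.3 Shortcomings of a Constant Stretch

The proof for (1) rests on the exchangeability argument of Barber and Candès (2015), which uses one bound $1/\zeta$ for the odds that any masked null is red. This has three consequences.

(i) One number must serve sparse and dense problems alike. Rule (1) cannot return a nonempty set of fewer than $1/(\zeta\alpha)$ hypotheses. Allowing a single rejection therefore forces $\alpha_m\le\alpha/(1+\alpha)$, which caps the threshold when signals are plentiful.

(ii) The stretch cannot depend on the covariates.

(iii) The odds cannot improve as the analysis proceeds, as they do in the procedure of Storey, Taylor and Siegmund (2004) when its threshold is lowered.

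If hypothesis $i$ has its own odds $w_i=1/\zeta_i$, the obvious replacement for the left side of (1) is the *plug-in estimate*
$$
\max_{i\text{ masked}}w_i+W,\qquad\text{where } W=\sum_{i\text{ masked and blue}}w_i. \tag{2}
$$
Lee, Barber, Samworth and Ren (2026) study an estimate of this form for competitions of unequal size and bound its FDR up to an inflation factor. In Section 2 we show that a different extension of (1) has no inflation, allows far more interaction, and is the largest possible. Section 3 uses it to address (i)–(iii), and Section 4 reviews related methods.

## 2 The AdaPT$_q$ Procedure

### 2.1 Replacing the Masking Function by Questions

Fix $\lambda\in(0,1)$. Call hypothesis $i$ *red* if $p_i\le\lambda$ and *blue* otherwise. A *question* is an index $i$ together with a Borel function $q:[0,1]\to\mathbb R$, and its answer is $q(p_i)$. The analyst asks one question at each step $t=1,\dots,T$, where $T$ is an arbitrary finite horizon.

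Let $\mu_{i,t}$ be the uniform distribution on $[0,1]$, conditioned successively on the answers received about $p_i$ up to step $t$. The *odds* of hypothesis $i$ are
$$
w_{i,t}=\frac{\mu_{i,t}([0,\lambda])}{\mu_{i,t}((\lambda,1])},
$$
and its *stretch* is $1/w_{i,t}$. If the odds reach $0$ or $\infty$, then $p_i$ is disclosed and $i$ is permanently *unmasked*. The analyst can unmask $i$ at will by asking $q(p)=p$. All strategies and conditional distributions are taken to be measurable in the history.

Let $\mathcal M_t$ be the set of masked hypotheses and $\mathcal R_t$ its red members. Put $R_t=|\mathcal R_t|$ and $A_t=|\mathcal M_t|-R_t$. The analyst's *transcript* consists of the covariates, her own random choices, her questions and their answers, the disclosed $p$-values, and the counts $(A_s,R_s)_{s\le t}$. Her next question may depend on it in any way.

Two kinds of question recover familiar procedures.

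- Asking for $g(p_i)$ gives odds $1/\zeta$ to every hypothesis that remains masked, as in AdaPT$_g$.
- Asking $q(p)=p\,\mathbf 1\{s<p\le\lambda\}$ unmasks $i$ if $p_i\in(s,\lambda]$. We call this *lowering the threshold to $s$*. If $i$ has only had its threshold lowered and remains masked, its odds are $s/(1-\lambda)$.

### 2.2 The AdaPT$_q$ Procedure

Let $w_{(1),t}\ge w_{(2),t}\ge\cdots$ be the odds of all the masked hypotheses, of either color. When $R_t\ge1$, define
$$
\widehat V_t=w_{(1),t}+\dots+w_{(A_t+1),t}. \tag{3}
$$

> **Algorithm 1: AdaPT$_q$**
>
> For $t=0,1,\dots,T$:
>
> 1. Report $A_t$ and $R_t$ to the analyst.
> 2. If $R_t\ge1$, she may *submit*. If she does and $\widehat V_t\le\alpha R_t$, reject $\mathcal R_t$ and halt.
> 3. If $t<T$, answer her next question.
>
> If the procedure never halts, reject nothing.

In the first example above, (3) equals $(1+A_t)/\zeta$. In the second, with a common threshold $s$, it equals $s(1+A_t)/(1-\lambda)$, the estimate of Storey et al. (2004).

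Write $W_t$ for the total odds of the masked blue hypotheses, and $w_{\max},w_{\min}$ for the extreme odds in $\mathcal M_t$. Since (3) omits only the $R_t-1$ smallest odds,
$$
\widehat V_t\le w_{\max}+W_t+(R_t-1)(w_{\max}-w_{\min}). \tag{4}
$$
Thus our FDP estimate $\widehat V_t/R_t$ exceeds the plug-in one by at most $w_{\max}-w_{\min}$.

### 2.3 FDR Control for AdaPT$_q$

**Theorem 2.1.** *Under Assumption 1, for every analyst and every stopping time $\tau\le T$ of her transcript,*
$$
\mathbb E\Bigg[\sum_{i\in\mathcal R_\tau\cap\mathcal H_0}\frac1{w_{i,\tau}+W_\tau}\Bigg]\le1. \tag{5}
$$
*In particular, AdaPT$_q$ controls the FDR at level $\alpha$.*

The proof is in Appendix A.1. It does not use exchangeability. Instead, it compares the real analysis with one in which the analyst is told that there is one more red null than there really is.

Inequality (5) explains the form of (3). Each denominator is a sum of $A_\tau+1$ odds, and $\widehat V_\tau$ is the largest value such a sum can take.

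It also shows that the plug-in estimate may be consulted *once*. An analyst who has not yet halted may choose a final time $\tau$, reject $\mathcal R_\tau$ if (2) is at most $\alpha R_\tau$, and otherwise reject nothing. By (5), the FDR is still at most $\alpha$.

### 2.4 Optimality of the Stopping Rule

The estimate (3) ignores which hypotheses are blue, although the computer running the procedure knows this. We now ask whether another rule could use that knowledge to stop sooner.

A *state* is a finite set of indices $\mathcal M$ with odds $w_i\in(0,\infty)$ and a color for each $i\in\mathcal M$, at least one of them red. A *rule* is any set $\Gamma$ of states. We run Algorithm 1 with $\Gamma$ by halting when a submitted state lies in $\Gamma$. The rule is *valid* if the FDR is at most $\alpha$ for all $n$, $\lambda$ and $T$, every analyst, and every distribution satisfying Assumption 1. It is *color-blind* if membership depends on the colors only through $A$.

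The rules of AdaPT$_g$ and AdaPT$_q$ are
$$
\Gamma_0=\{\text{all odds equal some } w,\text{ and }(1+A)w\le\alpha R\},\qquad \Gamma^*=\{\widehat V\le\alpha R\}.
$$
By Theorem 2.1, $\Gamma^*$ is a valid rule containing $\Gamma_0$.

**Theorem 2.2.** *Let $\Gamma$ be a valid rule containing $\Gamma_0$.*

*(a) If $\Gamma$ is color-blind, then $\Gamma\subseteq\Gamma^*$.*

*(b) In general, a state of $\Gamma$ belongs to $\Gamma^*$ whenever its largest and smallest stretches satisfy*
$$
\zeta_{\max}\le\max\{2/\alpha,\ R\,\zeta_{\min}\}. \tag{6}
$$

Condition (6) is mild, since a stretch of $1/\alpha$ already permits a single rejection. On this range of states there is therefore no trade-off between competing extensions of (1): one of them contains all the others.

The reason is that a rule which looks at the colors leaks information when it *declines* to stop. An analyst can already spend almost the whole error budget using $\Gamma_0$, and the leak lets her exceed it.

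For example, take $\eta\in(0,1]$ and stop when $\eta(w_{\max}+W)+(1-\eta)\widehat V\le\alpha R$. This rule contains $\Gamma_0$. It also accepts the state with $R\ge2$ red hypotheses of odds $a$ and one blue hypothesis of odds $a/2$, where $(2-\eta/2)a=\alpha R$. That state satisfies (6) but has $\widehat V=2a>\alpha R$. So giving any positive weight to the plug-in estimate destroys validity.

Some condition like (6) is necessary.

**Proposition 2.3.** *Let $R\ge2$, $0<\varepsilon<\alpha/2$ and $a=R(\alpha-\varepsilon)$. Let $\sigma$ be the state in which hypotheses $1,\dots,R$ are red with odds $a$, and hypothesis $R+1$ is blue with odds $\varepsilon$. Then $\sigma\notin\Gamma^*$, but $\Gamma^*\cup\{\sigma\}$ is valid.*

As $\varepsilon\uparrow\alpha/2$, both $\zeta_{\max}$ and $R\zeta_{\min}$ tend to $2/\alpha$. Hence neither term in (6) can be multiplied by a constant greater than one. Theorem 2.2 and Proposition 2.3 are proved in Appendix A.2.

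## 3 Implementation

### 3.1 Curved Masking Functions

For $\gamma\in(0,1]$ and $\nu\in(\lambda,1]$, put $h(m)=(\nu-\lambda)(m/\lambda)^\gamma$ for $m\ge0$, and begin by asking for
$$
m_i=g(p_i),\qquad g(p)=\begin{cases}h^{-1}(\nu-p)&p\in(\lambda,\nu),\\ p&\text{otherwise.}\end{cases} \tag{7}
$$
A masked value $m\in(0,\lambda)$ has stretch $h'(m)=\gamma h(m)/m$. Taking $\gamma=1$ gives the tent shape of Chao and Fithian with $\alpha_m=\lambda$. For $\gamma<1$ the stretch grows without bound near zero.

For instance, take $\lambda=0.3$, $\nu=0.9$ and $\alpha=0.05$. The tent cannot make between one and nine rejections. With $\gamma=3/4$, the stretch exceeds $20$ for $m\le9\times10^{-6}$, so such a $p$-value can be rejected alone, while $p$-values up to $0.3$ remain eligible. Theorem 2.1 also lets $\gamma$ and $\nu$ depend on $x_i$ and on earlier answers.

To study power, fix deterministic thresholds $\lambda\ge s_{i,1}\ge s_{i,2}\ge\cdots\ge0$ for finitely many stages. At stage $k$, keep $\{i:m_i\le s_{i,k}\}$ masked and submit. Suppose that the $p_i$ are independent, with densities bounded by $\pi_i>0$ on $(\lambda,\nu)$. Put
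$$
\Pi=\sum_i\pi_i,\qquad v_k=\sum_i\pi_is_{i,k}.
$$
In a two-groups model with uniform nulls and no alternative mass on $(\lambda,\nu)$, we may take $\pi_i$ to be the prior null probability. Then $v_k$ is the expected number of false discoveries at stage $k$. The *oracle at level $\alpha'$* rejects the red set at the first stage with $R_k\ge1$ and $v_k\le\alpha'R_k$.

**Theorem 3.1.** *Suppose that $\max_i s_{i,k}\le\rho\,v_k/\Pi$ for all $k$, where $\rho\ge1$. For $\eta\in(0,1]$, set*
$$
\alpha'=\frac{\alpha\gamma}{\rho^{1-\gamma}(1+\eta)^3},\qquad a_*=(\nu-\lambda)(\alpha'/\lambda)^\gamma\,\Pi^{1-\gamma}.
$$
*With probability at least $1-2/(\eta^3a_*)$, AdaPT$_q$ with the mask (7) makes every rejection that the oracle at level $\alpha'$ makes.*

The proof is in Appendix A.3. If $\rho$ is bounded and $\Pi$ is of order $n$, choose $\gamma=1-(\log n)^{-1/2}$ and $\eta=1/\log n$. Then $\alpha'\to\alpha$ and the probability tends to one. A single mask thus matches the oracle whether it makes one discovery or a positive fraction of $n$. By shortcoming (i), no constant stretch can match the oracle in both regimes once thresholds above $\alpha/(1+\alpha)$ are needed.

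### 3.2 AdaPT$_q$ without a Mirror

The analyst can also dispense with $g$ and only lower individual thresholds $s_{i,t}$. She then sees every $p$-value in $(s_{i,t},\lambda]$, and can fit any model to these to decide which thresholds to lower next. The estimate is
$$
\widehat V_t=\frac{\text{sum of the }A_t+1\text{ largest thresholds in }\mathcal M_t}{1-\lambda}.
$$
This is a weighted version of Storey's procedure whose weights are learned from the same data, without splitting and with no lower limit on the number of rejections. By (4), its FDP estimate is at most
$$
\frac{\sum_i s_{i,t}\mathbf 1\{p_i>\lambda\}}{(1-\lambda)R_t}+\frac{\max_i s_{i,t}}{1-\lambda}.
$$
The first term is the uncorrected weighted estimate. The second bounds the whole cost of learning the weights, and is small when the thresholds are small.

## 4 Comparison of AdaPT$_q$ with other methods

Several interactive methods use other masks. Duan, Ramdas and Wasserman (2020) consider piecewise linear masks for familywise error control. STAR (Lei, Ramdas and Fithian, 2021) allows curved masks, but each is tied to a prespecified accumulation function, and the entire masked set is rejected. Among methods that learn weights, Ignatiadis and Huber (2021) use cross-weighting, and Li and Barber (2019) pay a correction that depends on the complexity of the weight class.

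The closest work on unequal odds is by Lee et al. (2026), where hypothesis $i$ has fixed odds $1/n_i$ because it competes with $n_i$ negative controls. They build compound $p$-values from the statistic $w_i+W$ that appears in (5). Their Theorem 5 concerns a plug-in rule with a fixed offset and no interaction. It bounds the FDR by $\alpha$ times the smaller of a harmonic factor and a factor no larger than the number of distinct $n_i$.

Sums of the largest odds appear earlier in Döhler, Durand and Roquain (2018), whose critical values for heterogeneous tests involve the $n-k+1$ largest odds at rank $k$. Their results concern step-up and step-down procedures with deterministic critical values. Theorem 2.1 shows that a sum of this type remains valid under arbitrary questioning.

On optimality, He et al. (2015) and Rajchert and Keich (2023) examine whether the "+1" in (1) is needed when the odds are equal. We know of no earlier characterization of the valid rules for unequal odds.

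**Table 1: Comparison of related methods.**

| Method | Null odds | Odds change over time | Interaction | FDR bound |
|---|---|---|---|---|
| Storey et al. | Equal | Along a fixed path | None | $\alpha$ |
| AdaPT, AdaPT$_g$ | Equal | No | Unmasking | $\alpha$ |
| Döhler et al. | Unequal | Along a fixed path | None | $\alpha$ |
| Lee et al. | Unequal | No | None | Inflated |
| AdaPT$_q$ | Unequal | Adaptively | Any question | $\alpha$ |

## 5 Discussion

### 5.1 Extension to other data

The proof of Theorem 2.1 uses the uniform distribution only to ensure that $w_{i,t}$ bounds the true null odds of being red, given the answers about hypothesis $i$. It applies to any independent null data for which positive, finite bounds of this kind are known. For example, in competitions with $n_i$ exchangeable controls we can condition on the unordered scores and use $w_i=1/n_i$.

### 5.2 Limitations

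Theorem 2.2 concerns rules that depend on the current state and protect against every analyst, including one who changes the odds and chooses when to submit. It does not exclude larger rules for one fixed mask and unmasking order. Theorem 3.1 covers deterministic thresholds, and $\alpha'$ approaches $\alpha$ slowly. We have not evaluated the procedures empirically, and our FDR guarantee requires independent nulls.

### 5.3 Summary

Interactive FDR control needs neither a constant stretch nor a prespecified masking function. It suffices to track each hypothesis's odds and sum the $A+1$ largest. Throughout the range (6), no valid extension of the AdaPT$_g$ rule can stop sooner.

## A Appendix

For a set of indices $S$, write $w(S)=\sum_{i\in S}w_i$.

### A.1 FDR Control

Condition on the non-null $p$-values and on the analyst's independent random seed, and treat them as constants. Stopping times below may depend on these constants and on $\mathcal H_0$. Define
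$$
C_t=\mathcal M_t\cap\mathcal H_0,\qquad V_t=|\mathcal R_t\cap\mathcal H_0|.
$$
Then $V_t$ is a function of the transcript, and $V_0$ is the total number of red nulls.

For $i\in C_t$ with density $f_i$, let $o_{i,t}$ be the odds of red under the distribution proportional to $f_i\,d\mu_{i,t}$. Its normalizing constant is almost surely positive and finite. Since $f_i\le f_i(\lambda)$ on $[0,\lambda]$ and $f_i\ge f_i(\lambda)$ on $(\lambda,1]$,
$$
0\le o_{i,t}\le w_{i,t}. \tag{8}
$$
(If $f_i(\lambda)=0$, then $o_{i,t}=0$.) At a stopping time $\tau$, write $o_S=\prod_{i\in S}o_{i,\tau}$. Sums over $S$ range over subsets of $C_\tau$.

**Lemma A.1.** *Let $\tau\le T$ be a stopping time. Let the numbers $\psi(S)\ge0$, for $S\subseteq C_\tau$, be determined by the transcript at time $\tau$, with $\psi(\emptyset)=0$. Suppose that, almost surely on $\{V_\tau\ge1\}$,*
$$
\sum_{|S|=V_\tau}o_S\,\psi(S)\le\sum_{|S|=V_\tau-1}o_S. \tag{9}
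$$
*Then $\mathbb E\,\psi(\mathcal R_\tau\cap\mathcal H_0)\le1$.*

*Proof.* For each $v\ge1$, define *run $v$* on the same $p$-values. All questions are answered truthfully, but the counts are reported as though $V_0=v$. That is, if $D_t$ red nulls have been disclosed, the counts are computed as though $v-D_t$ red nulls were still masked. The run ends when the rule defining $\tau$ says so. If $v-D_t$ ever leaves $[0,|C_t|]$, we end it at once and put $\psi=0$. On $\{V_0=v\}$, run $v$ coincides with the real run.

In run $v$, every question and the decision to end are functions of earlier answers alone. (A disclosure is an answer to $q(p)=p$.) Conditioning a product distribution on a function of one coordinate changes only that factor. By induction, if the nulls were uniform, their distribution given the final transcript would be the product of the $\mu_{i,\tau}$. By Bayes' formula, their true conditional distribution is proportional to $\prod_i f_i\,d\mu_{i,\tau}$.

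So, given the final transcript of run $v$, the set of masked red nulls equals $S$ with probability $o_S/Z$, where $Z=\prod_{i\in C_\tau}(1+o_{i,\tau})$. In that case $V_0=D_\tau+|S|$. Computing the middle two expressions in run $v$,
$$
\begin{aligned}
\mathbb E\big[\psi(\mathcal R_\tau\cap\mathcal H_0);\,V_0=v\big]
&=\mathbb E\Big[Z^{-1}\sum_{|S|=v-D_\tau}o_S\,\psi(S)\Big]\\
&\le\mathbb E\Big[Z^{-1}\sum_{|S|=v-D_\tau-1}o_S\Big]=\mathbb P(V_0=v-1).
\end{aligned}
$$
The inequality is (9) for transcripts with $v-D_\tau\ge1$ under which $\{V_0=v\}$ has positive conditional probability. Other transcripts contribute zero to its left side. Summing over $v\ge1$ completes the proof. $\square$

The last step generalizes the binomial calculation that ends the proofs of Storey et al. (2004) and Barber and Candès (2015).

*Proof of Theorem 2.1.* Drop the subscript $\tau$ and set
$$
\psi(S)=\sum_{i\in S}\frac1{w_i+w(C\setminus S)}. \tag{10}
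$$
When $S=\mathcal R\cap\mathcal H_0$ we have $W\ge w(C\setminus S)$, so $\psi(S)$ is at least the sum in (5). Substituting $S'=S\setminus\{i\}$ and using (8),
$$
\sum_{|S|=V}o_S\,\psi(S)=\sum_{|S'|=V-1}o_{S'}\,\frac{\sum_{i\in C\setminus S'}o_i}{w(C\setminus S')}\le\sum_{|S'|=V-1}o_{S'}.
$$
Lemma A.1 now gives (5).

The estimate $\widehat V_t$ is a function of the transcript. Hence the halting time $\tau$ of Algorithm 1, set to $T$ if it never halts, is a stopping time. On halting, $w_i+W\le\widehat V\le\alpha R$ for every $i\in\mathcal R$. The FDP is therefore at most $\alpha$ times the sum in (5). $\square$

### A.2 Optimality of the Stopping Rule

**Lemma A.2.** *Let $\Gamma\supseteq\Gamma_0$ be valid. Fix $\mathcal M$, odds $(w_i)_{i\in\mathcal M}$, a nonempty $C\subseteq\mathcal M$, and colors on $\mathcal M\setminus C$. For $j\in C$, let $\sigma_j$ be the state in which $j$ is the only red member of $C$, and let $R$ be the number of red hypotheses in each $\sigma_j$. Put*
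$$
I=\{j\in C:\sigma_j\in\Gamma\},\qquad J=C\setminus I,\qquad u=\min_{j\in J}w_j,
$$
*with $u=0$ if $J=\emptyset$. Then*
$$
\beta:=\frac{w(I)}R+\min\{|J|u,\alpha\}\le\alpha.
$$

*Proof.* We construct a sequence of testing problems, each with an analyst tailored to it.

**The problem.** Choose an integer $K$ with $w_0:=\alpha K\ge\max_iw_i$. Let $\lambda=w_0/(1+w_0)$, so that all initial odds equal $w_0$. Let $c=|C|$ and take $N>c$ large. There are three types of hypotheses:

- $N$ independent uniform nulls, listed with the members of $C$ first;
- the members of $\mathcal M\setminus C$, which are non-null, with $p_i=0$ or $1$ according to their colors;
- a *reservoir* of $K(N+1)$ further non-nulls with $p_i=0$.

Let $X_k$ and $Y_k$ count the red and blue hypotheses among the first $k$ nulls, and put
$$
L_k=\frac{X_k}{w_0(1+Y_k)}.
$$

**The first phase.** The analyst deduces $(X_N,Y_N)$ from the initial counts. She unmasks nulls $N,N-1,\dots$ and pauses with $\kappa$ nulls still masked, where
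$$
\kappa=\max\big(\{c\}\cup\{k\in(c,N]:X_k>KY_k\}\big).
$$
For $k>\kappa$ we have $Y_k\ge1$. In that case exchangeability shows, as in Barber and Candès (2015), that the conditional mean of $L_{k-1}$ is
$$
\frac{X_k}{k}\cdot\frac{X_k-1}{w_0(1+Y_k)}+\frac{Y_k}k\cdot\frac{X_k}{w_0Y_k}=L_k.
$$
Optional stopping and the binomial formula give
$$
\mathbb EL_\kappa=\mathbb EL_N=\sum_{x=1}^N\mathbb P(X_N=x-1)=1-\lambda^N.
$$

Consider the disjoint events $B=\{\kappa=N\}$ and $G=\{\kappa=c,\ X_c=1\}$. The random walk $KY_k-X_k$ has drift $(K-w_0)/(1+w_0)>0$. By Hoeffding's inequality,
$$
\mathbb E[L_\kappa;B]\le(N/w_0)\,\mathbb P(B)\to0.
$$
If $X_c=1$ and the next null is blue, the walk is nonnegative at time $c+1$. With positive probability it then stays nonnegative forever. Hence $\inf_N\mathbb P(G)>0$.

**Outside $G$.** On $B$ the analyst gives up. Otherwise $\kappa<N$, so
$$
X_\kappa\le X_{\kappa+1}\le KY_{\kappa+1}\le K(1+Y_\kappa).
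$$
She unmasks all the non-nulls except $K(1+Y_\kappa)-X_\kappa$ members of the reservoir, and submits. The state has constant odds $w_0$, with $Y_\kappa$ blue and $K(1+Y_\kappa)$ red hypotheses. It lies in $\Gamma_0$, and the FDP is exactly $\alpha L_\kappa$.

**On $G$.** Here $L_\kappa=1/(cw_0)$. The analyst unmasks the reservoir and lowers the threshold of each $i\in\mathcal M$ to $(1-\lambda)w_i$. Only the red null can be unmasked by this, and if it is, she gives up. Given $G$, its index is uniform on $C$ and its $p$-value is uniform on $[0,\lambda]$. She therefore reaches $\sigma_j$ with conditional probability $w_j/(cw_0)$, and she submits it.

If $j\in I$, the procedure halts with FDP $1/R$. If the submission is declined, she knows that $j\in J$. She unmasks everything outside $J$ and lowers the thresholds in $J$ to obtain common odds $u'=\min\{u,\alpha/|J|\}$. The red null stays masked with probability $u'/w_j$. In that case the state has one red and $|J|-1$ blue hypotheses, so it lies in $\Gamma_0$, and submitting it gives FDP $1$. Adding these cases,
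$$
\mathbb E[\mathrm{FDP}\mid G]=\frac{\beta}{cw_0}.
$$

Altogether,
$$
\mathrm{FDR}=\alpha(1-\lambda^N)-\alpha\,\mathbb E[L_\kappa;B]+(\beta-\alpha)\frac{\mathbb P(G)}{cw_0}.
$$
If $\beta>\alpha$, this exceeds $\alpha$ for large $N$, contradicting validity. $\square$

*Proof of Theorem 2.2.* Take a state of $\Gamma$. Among all states of $\Gamma$ with the same indices, odds and counts, choose one with the largest total blue odds. This changes neither $\widehat V$, nor $R$, nor condition (6).

Let $j$ be a red hypothesis of largest odds in the chosen state. Apply Lemma A.2 with $C$ consisting of $j$ and all the blue hypotheses. Then $j\in I$. For $i\in I$, the state $\sigma_i$ has total blue odds $w(C)-w_i$, so maximality gives $w_i\ge w_j$. All odds outside $C$ are at most $w_j$, and $|C|=A+1$. Therefore
$$
\widehat V\le\sum_{i\in C}\max\{w_i,w_j\}=w(I)+\sum_{i\in J}\max\{w_i,w_j\}. \tag{11}
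$$
Since $w(I)>0$, Lemma A.2 gives
$$
|J|u<\alpha\qquad\text{and}\qquad w(I)+|J|Ru\le\alpha R. \tag{12}
$$
To conclude that $\widehat V\le\alpha R$, it suffices by (11) and (12) to show that $\max\{w_i,w_j\}\le Ru$ for all $i\in J$.

If $\Gamma$ is color-blind, then $J=\emptyset$, which proves (a).

For (b), suppose that $J\ne\emptyset$. Condition (6) says that $w_{\max}\le Rw_{\min}$ or $w_{\min}\ge\alpha/2$. In the first case the required bound is immediate. In the second, (12) forces $J$ to be a single index $i$. Then $w_i=u\le Ru$, and
$$
w_j\le w(I)\le R(\alpha-u)\le Ru.\qquad\square
$$

*Proof of Proposition 2.3.* We have $a>\alpha R/2>\varepsilon$, so $\widehat V=2a>\alpha R$ and $\sigma\notin\Gamma^*$.

For validity, condition as in Appendix A.1. Call a submission *compatible* if its indices, odds, counts and non-null colors agree with those of $\sigma$. Let $\tau$ be the time of the first submission that is compatible or lies in $\Gamma^*$. This is a stopping time, and the procedure cannot halt earlier. By Lemma A.1, it suffices to find $\psi$ satisfying (9) such that the eventual FDP is at most $\alpha\psi(\mathcal R_\tau\cap\mathcal H_0)$.

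If there is no such submission, take $\tau=T$ and $\psi=0$. If the submission lies in $\Gamma^*$, use (10).

If it is compatible, let $S_0=C_\tau\cap\{1,\dots,R\}$ and $v=|S_0|$, so that $V_\tau=v$. When $v=0$ the state is $\sigma$ and the FDP is zero, so we take $\psi=0$. Otherwise set $\psi(S_0)=v/(\alpha R)$, and $\psi(S)=1/\alpha$ for every other nonempty $S$. This bounds the FDP as required: if the red nulls are $S_0$, the procedure halts with FDP $v/R$, and in any case the FDP is at most one.

To check (9), let $e=\sum_{i\in S_0}o_{S_0\setminus\{i\}}$. By (8), $v\,o_{S_0}\le ae$. Every other subset of $C_\tau$ of size $v$ has the form $(S_0\setminus\{i\})\cup\{R+1\}$, and the sum of $o_S$ over these sets is at most $\varepsilon e$. Hence
$$
\sum_{|S|=v}o_S\,\psi(S)\le\frac{a/R+\varepsilon}{\alpha}\,e=e\le\sum_{|S|=v-1}o_S.\qquad\square
$$

### A.3 Power of Curved Masking Functions

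*Proof of Theorem 3.1.* We may assume that $\eta a_*\ge1$, since otherwise the claim is vacuous. Put
$$
\bar s_k=\max\{v_k,\alpha'\}/\Pi,\qquad a_k=\Pi\,h(\bar s_k)\ge a_*.
$$
Both $a_k$ and $A_k$ are non-increasing in $k$. The count $A_k$ is a sum of independent indicators, so concavity of $h$ gives
$$
\operatorname{Var}A_k\le\mathbb EA_k\le\sum_i\pi_ih(s_{i,k})\le a_k.
$$
By Chebyshev's inequality, $\mathbb P(A_k>(1+\eta)a_k)\le1/(\eta^2a_k)$.

Group the stages into blocks by the integer $\ell\ge0$ for which $(1+\eta)^\ell\le a_k/a_*<(1+\eta)^{\ell+1}$. Apply the last bound to the first stage of each nonempty block. The total failure probability is at most
$$
\frac1{\eta^2a_*}\sum_{\ell\ge0}(1+\eta)^{-\ell}\le\frac2{\eta^3a_*}.
$$
Outside the failure event, monotonicity gives $A_k\le(1+\eta)^2a_k$ for every $k$. Since $1\le\eta a_k$, it follows that $1+A_k\le(1+\eta)^3a_k$.

The odds $m/(\gamma h(m))$ are non-decreasing in $m$, and every masked value at stage $k$ is at most $\rho\bar s_k$. Therefore
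$$
\widehat V_k\le(1+A_k)\,\frac{\rho^{1-\gamma}\,\bar s_k}{\gamma\,h(\bar s_k)}\le\frac{(1+\eta)^3\rho^{1-\gamma}}{\gamma}\,\Pi\bar s_k=\frac\alpha{\alpha'}\max\{v_k,\alpha'\}.
$$
At the stage where the oracle stops, the right side is at most $\alpha R_k$. So AdaPT$_q$ halts at that stage or earlier. The red sets are nested, so its rejections include the oracle's. $\square$
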